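# Optimal Regret in Online Generalized Linear Regression with Non-smooth Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the smallest achievable regret against generalized linear models under square loss depends on the activation function. For smooth activation functions and $n$ attributes, Zhdanov and Vovk obtained regret $\frac n4\ln T+O(1)$. We find the optimal coefficient of $\ln T$ for every Hölder continuous distribution function with Lipschitz tails. In regular cases it is an integral of reciprocal Hölder exponents over the possible variances of the outcome. It is attained by a tree of Aggregating Algorithms with different learning rates. A single Aggregating Algorithm can miss it by an arbitrarily large factor, whatever its initial distribution.

**Keywords:** online prediction, minimax regret, Aggregating Algorithm, generalized linear models, Hölder exponent.

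## 1 Introduction

A generalized linear model predicts an outcome in $[0,1]$ by $\sigma(\theta'x)$, where $\theta,x\in\mathbb R^n$ and the activation function $\sigma$ is usually a distribution function. Zhdanov and Vovk [11] applied the Aggregating Algorithm (AA) to these models. For inputs with $\|x_t\|_\infty\le X$ they bounded its cumulative square loss $L_T$ in terms of the loss $L_T^\theta$ of any model:

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac n4\ln\left(1+\frac{bX^2T}{a}\right).\tag{1}$$

The constant $b$ involves two derivatives of $\sigma$, but the coefficient $n/4$ does not involve $\sigma$ at all. Is this a property of generalized linear models, or only of smooth ones? What is the optimal coefficient for a given $\sigma$?

It turns out to depend both on how steep $\sigma$ is and on the heights at which it is steep. Let $\alpha(v)$ be the Hölder exponent of $\sigma$ on the set where $\sigma(1-\sigma)\ge v$. If $\sigma$ scales regularly and is Lipschitz near the origin, the optimal coefficient is

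$$n\int_0^{1/4}\frac{dv}{\alpha(v)}.$$

A singularity at the origin is counted $n-1$ times instead of $n$. Our main theorem does not assume regular scaling.

For linear experts the optimal coefficient was found by Vovk [9]. For a $\beta$-Hölder activation function, the AA applied to a grid gives the coefficient $n/(2\beta)$. Chaining [3,7] gives optimal orders of regret for much more general classes. These bounds depend only on covering numbers, which do not record the height of a singularity, and they do not determine the coefficient.

Related effects are known in other settings. Under logarithmic loss, Lipschitz and smooth parametric classes can have different leading coefficients [10]. In parameter estimation, cusps change the rate of convergence [6]. We know of no earlier determination of the square-loss coefficient for non-smooth activation functions.

Our tools have several sources. The curvature criterion for the learning rate comes from [4,8], and trees of exponentially weighted forecasters with depth-dependent rates appear in [2]. The new step is to index the levels of the tree by variance, with the same accuracy at every level. The lower bound combines a Bayesian argument, as in [9], with mutual information [5] and bisection from noisy answers [1].

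Section 2 gives the protocol and the main theorem, and Section 3 evaluates the bound for particular models. Section 4 derives the algorithm. Section 5 shows that one learning rate is not enough. The main theorem is proved in Section 6.

## 2 Prediction Protocol and Loss Bounds

Fix $n\ge1$ and $a,X>0$. We take outcomes in $[0,1]$; other intervals are handled by rescaling.

**Protocol 1.** Online regression with bounded inputs and outcomes

> **for** $t=1,2,\dots$ **do**
> &emsp;Reality chooses $x_t\in\mathbb R^n$ with $\|x_t\|_\infty\le X$
> &emsp;Learner chooses $\gamma_t\in\mathbb R$
> &emsp;Reality chooses $y_t\in[0,1]$
> **end for**

Expert $\theta\in\mathbb R^n$ predicts $\xi_t^\theta=\sigma(\theta'x_t)$. The losses are $L_T=\sum_{t\le T}(\gamma_t-y_t)^2$ and $L_T^\theta=\sum_{t\le T}(\xi^\theta_t-y_t)^2$. The *regret* of a strategy is the supremum of $L_T-L_T^\theta-a\|\theta\|^2$ over all data and all $\theta$. Its infimum over strategies is denoted $R_T$.

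Unless stated otherwise, $\sigma$ is a distribution function with the following properties, for some $\beta\in(0,1]$ and $K,Z\ge1$:

- $|\sigma(z)-\sigma(\tilde z)|\le K|z-\tilde z|^\beta$ for all $z,\tilde z$;
- $\sigma$ is $K$-Lipschitz on $(-\infty,1-Z]$ and on $[Z-1,\infty)$.

We enlarge $Z$ so that $\sigma(-Z)<1/4$ and $\sigma(Z)>3/4$. Constants, including those in $O(\cdot)$, may depend on $\sigma,Z,n,a,X$.

Write $V(p)=p(1-p)$ and $\ln^+=\max(\ln,0)$. The distance that $\sigma$ needs in order to rise by $\delta$ is

$$w_\delta(z)=\min\{h>0:\sigma(z+h)-\sigma(z)\ge\delta\},$$

with $\min\emptyset=\infty$. For $v\in[0,1/4]$ put

$$H(v,\delta)=\sup_z\ \ln^+\frac1{w_\delta(z)},\qquad H^*(v,\delta)=\sup_z\ \ln^+\frac{|z|}{w_\delta(z)},\tag{2}$$

where $z$ ranges over the points of $[-Z,Z]$ with $V(\sigma(z))\ge v$. These quantities measure how finely such points resolve the direction and the length of $\theta$, respectively. Both are nonincreasing in $v$ and $\delta$, and both are at most $\beta^{-1}\ln(1/\delta)+O(1)$ for $\delta\le1$. Finally, let

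$$G(v,\delta)=(n-1)H(v,\delta)+H^*(v,\delta),\qquad J(\delta)=\int_0^{1/4}G(v,\delta)\,dv.$$

**Theorem 1.** *There are a constant $C$ and a strategy for Learner such that, for all sufficiently large $T$, all data, and all $\theta\in\mathbb R^n$,*

$$L_T\le L_T^\theta+a\|\theta\|^2+2J\!\left(\frac1{\sqrt T\,\ln^2T}\right)+C\ln\ln T.\tag{3}$$

*Conversely, for all sufficiently large $T$,*

$$R_T\ge2J\!\left(\frac{\ln^2T}{\sqrt T}\right)-C\ln\ln T.\tag{4}$$

The strategy in (3) does not know $T$, whereas (4) also applies to strategies that do. Both arguments $\delta$ of $J$ satisfy $\ln(1/\delta)\sim\frac12\ln T$. Since $J$ is monotone, we obtain the optimal coefficient.

**Corollary 1.** *We have*

$$\limsup_{T\to\infty}\frac{R_T}{\ln T}=\limsup_{\delta\to0}\frac{J(\delta)}{\ln(1/\delta)},$$

*and likewise for the lower limits. If $H(v,\delta)/\ln(1/\delta)\to1/\alpha(v)$ and $H^*(v,\delta)/\ln(1/\delta)\to1/\alpha^*(v)$ for almost all $v$, then by dominated convergence*

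$$\lim_{T\to\infty}\frac{R_T}{\ln T}=\int_0^{1/4}\left(\frac{n-1}{\alpha(v)}+\frac1{\alpha^*(v)}\right)dv.\tag{5}$$

Away from the values 0 and 1, Hölder continuity is necessary for logarithmic regret.

**Proposition 1.** *Let $n\ge2$ and let $\sigma$ be any distribution function. If $\sigma$ fails to be Hölder continuous on some compact interval in the interior of $\{0<\sigma<1\}$, then $\limsup R_T/\ln T=\infty$.*

## 3 Examples of Activation Functions and Their Regret

We first show that no activation function in our class has a coefficient below $n/4$.

**Lemma 1.** *There is a constant $C$ such that, for $0<\varepsilon\le1/4$, $v=1/4-4\varepsilon^2$, and $0<\delta<1$, both $H(v,\delta)$ and $H^*(v,\delta)$ are at least $\ln(1/\delta)-C\ln(1/\varepsilon)$.*

*Proof.* If $\delta>\varepsilon/4$, the claimed bound is negative for $C\ge2$. So let $\delta\le\varepsilon/4$. One of the intervals $[\frac12-\varepsilon,\frac12-\frac\varepsilon2]$ and $[\frac12+\frac\varepsilon2,\frac12+\varepsilon]$ is at distance at least $\varepsilon/2$ from $\sigma(0)$. Every point $z$ of its preimage satisfies

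$$V(\sigma(z))\ge v,\qquad(\varepsilon/2K)^{1/\beta}\le|z|\le Z.$$

The preimage contains at least $\varepsilon/(4\delta)$ non-overlapping intervals on each of which $\sigma$ rises by $\delta$. One of them has length at most $8Z\delta/\varepsilon$. Use its left endpoint in (2). ∎

Note that $\ln(1/\varepsilon)$ is an integrable function of $v$.

### 3.1 Lipschitz Activation Functions

If $\sigma$ is Lipschitz, then $H,H^*\le\ln(1/\delta)+O(1)$, and Lemma 1 gives $J(\delta)=\frac n4\ln(1/\delta)+O(1)$. If $\sigma$ is only locally Lipschitz on $\{0<\sigma<1\}$, we still have $\alpha(v)=\alpha^*(v)=1$ for $0<v<1/4$.

**Corollary 2.** *If $\sigma$ is Lipschitz, then $R_T=\frac n4\ln T+O(\ln\ln T)$. If it is locally Lipschitz on $\{0<\sigma<1\}$, then $R_T\sim\frac n4\ln T$.*

Thus (1) is optimal up to $O(\ln\ln T)$ for the logistic, probit, and complementary log-log models, and corners do not change the coefficient. Neither do the unbounded densities of Weibull, gamma, and beta distributions with small shape parameters.

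### 3.2 A Mixture of Logistic and Weibull Distributions

Let $0<p<1/2$ and $0<\alpha\le1$. Put $W(z)=1-\exp(-\max(z,0)^\alpha)$ and

$$\sigma(z)=\frac{2p}{1+e^{-(z-z_0)}}+(1-2p)W(z-z_0).\tag{6}$$

This function is $\alpha$-Hölder, $\sigma(z_0)=p$, and $w_\delta(z_0)=O(\delta^{1/\alpha})$.

For $v>V(p)$ the points in (2) lie to the right of $z_0$ and are bounded away from it, so $\alpha(v)=\alpha^*(v)=1$. For $v\le V(p)$ the point $z_0$ is allowed in (2). Hence $\alpha(v)=\alpha$, and also $\alpha^*(v)=\alpha$ if $z_0\ne0$.

Suppose $z_0=0$. For $0<z\le Z$ the derivative of $\sigma$ is $O(1/z)$ on $[z,\infty)$. For $z<0$ we have $w_\delta(z)\ge\min(|z|,\delta)$. In both cases $|z|/w_\delta(z)=O(1/\delta)$, so $\alpha^*(v)=1$.

**Corollary 3.** *For the activation function* (6),

$$\lim_{T\to\infty}\frac{R_T}{\ln T}=\frac n4+k\,p(1-p)\left(\frac1\alpha-1\right),$$

*where $k=n$ if $z_0\neq0$ and $k=n-1$ if $z_0=0$.*

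### 3.3 The Cantor Function

The Cantor function is Hölder with exponent $\log_32$. It equals $1/2$ at $z=2/3$ and rises by $2^{-i}$ on $[2/3,2/3+3^{-i}]$. Hence $H$ and $H^*$ both equal $\log_23\cdot\ln(1/\delta)+O(1)$, uniformly in $v$.

**Corollary 4.** *For the Cantor function, $R_T=\frac{n\log_23}{4}\ln T+O(\ln\ln T)$.*

## 4 Derivation of the Layered Algorithm

The AA with learning rate $\eta$ weights each expert by its initial weight times $e^{-\eta\cdot(\text{past loss})}$. Let $\mathbb E$ denote averaging with the normalized weights. The generalized prediction is

$$g(y)=-\frac1\eta\ln\mathbb E\,e^{-\eta(\xi-y)^2}.$$

The sum of the $g_t(y_t)$ telescopes. For an expert $e$ of initial weight $\pi_e$ this gives

$$\sum_{t\le T}g_t(y_t)\le L_T^e+\frac1\eta\ln\frac1{\pi_e}.\tag{7}$$

The AA needs a prediction $\gamma$ with $(\gamma-y)^2\le g(y)$ for all $y$, which in general requires $\eta\le2$. A larger rate is possible when the experts' predictions stay on one side of $1/2$.

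**Lemma 2.** *Suppose all experts' predictions lie in $[p_0,p_1]\subseteq[0,1]$.*

(a) *If $2\eta V\le1$ on $[p_0,p_1]$, then $\gamma=\sqrt{g(0)}$ lies in $[p_0,p_1]$ and satisfies $(\gamma-y)^2\le g(y)$ for all $y\in[0,1]$.*

(b) *For any $\eta>0$, the mean $\gamma=\mathbb E\xi$ satisfies $(\gamma-y)^2\le g(y)+\eta(p_1-p_0)^2/2$ for all $y\in[0,1]$.*

*Proof.* (a) Clearly $p_0^2\le g(0)\le p_1^2$. Put $A=e^{-\eta p^2}$ and $B=e^{-\eta(1-p)^2}$. Then

$$\frac{dB}{dA}=-\frac{1-p}{p}e^{\eta(2p-1)},\qquad\frac d{dp}\ln\left|\frac{dB}{dA}\right|=2\eta-\frac1{V(p)}\le0.$$

Since $A$ decreases in $p$, it follows that $B$ is a concave function of $A$ for $p\in[p_0,p_1]$. We have $A(\gamma)=\mathbb EA(\xi)$, so Jensen's inequality gives $B(\gamma)\ge\mathbb EB(\xi)$. Thus $\mathbb E\exp\bigl(\eta(\gamma-y)^2-\eta(\xi-y)^2\bigr)\le1$ at $y=0$ and $y=1$. The left-hand side is convex in $y$, so the inequality holds on $[0,1]$.

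(b) We have $(\gamma-y)^2\le\mathbb E(\xi-y)^2$. The variable $(\xi-y)^2$ lies in an interval of length $2(p_1-p_0)$, so Hoeffding's lemma gives the claim. ∎

Now place a finite pool of experts at the leaves of a tree of depth $m$. Level $j$ has $N_j$ nodes, where $N_0=1$, and each node at level $j<m$ has $N_{j+1}/N_j$ children. Put

$$v_j=\frac14\left(1-\frac jm\right)\quad(0\le j\le m),\qquad\eta_j=\frac1{2v_j}\quad(0\le j<m).\tag{8}$$

**Algorithm 1.** Layered Aggregating Algorithm

> give equal weights to the children of each node
> **for** $t=1,2,\dots$ **do**
> &emsp;read $x_t$ and compute the predictions of the leaves
> &emsp;**for** $j=m-1,\dots,0$ and each node at level $j$ **do**
> &emsp;&emsp;let $[p_0,p_1]$ be the convex hull of its children's predictions
> &emsp;&emsp;**if** $V\le v_j$ on $[p_0,p_1]$, the node predicts $\sqrt{g(0)}$, computed from its children with rate $\eta_j$
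> &emsp;&emsp;**else** it predicts the weighted mean of its children's predictions
> &emsp;**end for**
> &emsp;output the prediction of the root and read $y_t$
> &emsp;multiply the weight of each child of a level-$j$ node by $e^{-\eta_j\cdot(\text{its loss at step }t)}$
> **end for**

Call the tree *$\delta$-fine* if the following holds for every input and every node at a level $j\in\{1,\dots,m-1\}$. The convex hull of the predictions of the leaves below the node either has length at most $\delta$ or satisfies $V\le v_j$ throughout.

**Lemma 3.** *On a $\delta$-fine tree, Algorithm 1 guarantees, for every leaf $e$ and every $T$,*

$$L_T\le L_T^e+\frac1{2m}\sum_{j=1}^m\ln N_j+m^2\delta^2T.$$

*Proof.* By induction, each node predicts within the convex hull of its leaves. The root always uses Lemma 2(a). Any other internal node uses Lemma 2(b) only when $p_1-p_0\le\delta$, and $\eta_j\le2m$. By (7), the loss of a level-$j$ node therefore exceeds that of any of its children by at most $2v_j\ln(N_{j+1}/N_j)+m\delta^2T$. Add these bounds along the path to $e$ and sum by parts. ∎

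In Section 6 the tree has $T^{O(n/\beta)}$ leaves, so the algorithm is practical only in low dimension.

## 5 Comparison with the Aggregating Algorithm

The constant in the AA's bound for arbitrary finite pools of experts is optimal [8]. For generalized linear experts, however, no choice of initial distribution makes the AA optimal in general.

**Theorem 2.** *Let $n\ge2$ and let $\sigma$ be given by* (6) *with $z_0=0$. Fix any initial distribution $P_0$ on $\mathbb R^n$, any $\eta\in(0,2]$, and any rule for choosing $\gamma_t$ with $(\gamma_t-y)^2\le g_t(y)$ for all $y\in[0,1]$. The regret of the resulting strategy is at least*

$$\left(\frac{n-1}{\eta\alpha}-o(1)\right)\ln T.$$

By Corollary 3, this exceeds the optimum already for a Lipschitz corner ($\alpha=1$) when $n\ge3$. The ratio to the optimum tends to infinity as $p,\alpha\to0$.

*Proof.* If $P_0$ is the point mass at 0, the AA always predicts $p$ and has linear regret. Otherwise the support of $P_0$ contains some $\theta^0\ne0$. We may assume that its first coordinate has the largest modulus.

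Put $\ell=\ln T$, $\psi(z)=\min(|z|^\alpha,1)$, and $F(z)=\sigma(z)^2+\sigma(-z)^2-2p^2$. Since $\sigma(z)+\sigma(-z)=2p+(1-2p)W(|z|)$, there is a constant $C_1$ with

$$\psi(z)/C_1\le F(z)\le2,\qquad|\sigma(z)-p|\le C_1\psi(z).\tag{9}$$

Fix a small $\varepsilon\in(0,|\theta_1^0|/2)$ and let $U=\{\theta:\|\theta-\theta^0\|_\infty<\varepsilon\}$. Write $e_1,\dots,e_n$ for the standard basis.

*First phase.* Reality presents each input $Xe_i$ exactly $\lceil\ell^2\rceil$ times, with outcome $\sigma(X\theta_i^0)$. As $\sigma$ is continuous and strictly increasing, there is $\kappa>0$ such that every expert outside $U$ loses at least $2\kappa\lceil\ell^2\rceil$, while all experts in some fixed neighbourhood of $\theta^0$ lose at most $\kappa\lceil\ell^2\rceil$. The normalized weights $P$ after this phase thus satisfy $P(U^c)=O(e^{-\eta\kappa\ell^2})$.

*Second phase.* Let $\rho=\ell^{-1/\alpha}$. For numbers $c_i\in\theta^0_i/\theta^0_1+[0,\rho]$, $i=2,\dots,n$, put

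$$\theta^*=\theta_1^0(1,c_2,\dots,c_n)',\qquad x^{(i)}=\tfrac X2(e_i-c_ie_1).$$

Expert $\theta^*$ lost $O(\ell^2\rho^{2\alpha})=O(1)$ in the first phase. For each $i$, Reality now presents $k=\lfloor T/(2n)\rfloor$ pairs of inputs $x^{(i)},-x^{(i)}$, all with outcome 0.

On such a pair $\theta^*$ loses $2p^2$, and $\theta$ loses $2p^2+F(\theta'x^{(i)})$. The two values $g_t(0)$ therefore add up to $2p^2+d$, where

$$d=-\frac1\eta\ln\mathbb Ee^{-\eta F(\theta'x^{(i)})}\ge\frac{\mathbb E\,\psi(\theta'x^{(i)})}{C_2}.\tag{10}$$

Here $\mathbb E$ uses the weights at the start of the pair, and the inequality follows from (9). The sum $D$ of the numbers $d$ over all pairs satisfies

$$e^{-\eta D}=\int\prod_{i=2}^ne^{-\eta kF(\theta'x^{(i)})}\,P(d\theta).$$

For $\theta\in U$ we have $|\theta_1|\ge|\theta^0_1|/2$, so by (9) the average of the $i$th factor over $c_i$ is $O(\rho^{-1}k^{-1/\alpha})$. Hence some choice of the $c_i$ gives $D\ge D_0$, where $D_0=\frac{n-1}{\eta\alpha}\ell-O(\ln\ell)$. Reality makes this choice. She stops as soon as the running sum of the $d$ reaches $D_0$ and fills the remaining steps with $x_t=0$, $y_t=p$.

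*The actual loss.* At the start of each pair that is played, $U^c$ has normalized weight at most $e^{\eta D_0}P(U^c)\le T^{-2}$ for large $T$. On $U$ we have $\psi(\theta'x^{(i)})\le(3X\varepsilon)^\alpha$. One step multiplies normalized weights by at most $e^2$. By (9) and (10), the mean $\mu$ and variance $s^2$ of the experts' predictions at both steps of the pair satisfy

$$\mu\le3/4,\qquad s^2\le C_3(\varepsilon^\alpha d+T^{-2}),$$

where $C_3$ does not depend on $\varepsilon$.

By Jensen's inequality, $(1-\gamma)^2\le g(1)\le(1-\mu)^2+s^2$, so $\gamma\ge\mu-2s^2$. Also $g(0)\le\mu^2+s^2$. Consequently $\gamma^2\ge\mu^2-4s^2\ge g(0)-5s^2$. Summing over the pairs gives

$$L_T-L_T^{\theta^*}\ge(1-10C_3\varepsilon^\alpha)D_0-O(1).$$

Since $\theta^*$ is bounded and $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

## 6 Proofs of Theorem 1 and Proposition 1

In the proof of Theorem 1, $T$ is large, $\ell=\ln T$, $m=\lceil\ell\rceil$, and $v_j$ is given by (8). We will twice use the following fact. If $f$ is monotone on $[0,1/4]$ and $|f|=O(\ell)$, then

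$$\frac1{2m}\sum_{j=0}^mf(v_j)=2\int_0^{1/4}f(v)\,dv+O(1),\tag{11}$$

and this remains true when a bounded number of terms is omitted.

### 6.1 The Upper Bound

Suppose first that $T$ is known, and put $\delta=1/(\ell\sqrt T)$.

*The tree.* Write the vectors with $T^{-1/\beta}\le\|\theta\|_\infty\le\ell$ as $\theta=e^s\phi$, where $s\in[-\ell/\beta,\ln\ell]$ and $\phi$ lies on one of the $2n$ faces of $[-1,1]^n$. This gives $2n$ boxes, each with one radial and $n-1$ angular coordinates.

Consider a sub-box with radial side at most $h^*\le1$ and angular sides at most $h$. Let $z$ and $\tilde z$ be the values of $\theta'x$ at two of its points. Since $\tilde z-z=(e^{\tilde s-s}-1)z+e^{\tilde s}(\tilde\phi-\phi)'x$, we have

$$|\tilde z-z|\le2h^*|z|+nX\ell h.\tag{12}$$

For $1\le j<m$ put

$$h_j=\ell^{-2}\min\bigl(\delta,e^{-H(v_{j+1},\delta)}\bigr),\qquad h_j^*=\ell^{-2}\min\bigl(\delta,e^{-H^*(v_{j+1},\delta)}\bigr).$$

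The nodes at level $j$ are the closed boxes obtained by halving each coordinate range as few times as possible to make the radial side at most $h_j^*$ and the angular sides at most $h_j$. Both sequences are nonincreasing in $j$, so these partitions are nested.

For level $m$, continue halving until all sides are at most $T^{-2/\beta}$, and take the centres of the boxes as the leaves. Then $\ln N_m=O(\ell)$. By (12) and Hölder continuity, every expert in the region predicts within $O(1/T)$ of some leaf on all inputs. The same holds for experts with $\|\theta\|_\infty<T^{-1/\beta}$, by comparison with any vector of norm $T^{-1/\beta}$.

*The tree is $\delta$-fine.* Fix an input $x$ and a box at level $j$, where $1\le j<m$. Let $[z_1,z_2]$ be the range of $\theta'x$ on the box. Suppose that $\sigma(z_2)-\sigma(z_1)>\delta$ and that $V(p)>v_j$ for some $p\in[\sigma(z_1),\sigma(z_2)]$. Choose $z\in[z_1,z_2]$ with $\sigma(z)=\min(p,\sigma(z_2)-\delta)$. Then

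$$V(\sigma(z))\ge v_j-\delta\ge v_{j+1},\qquad w_\delta(z)\le z_2-z.$$

If $|z|\le Z$, then (2) and (12) give

$$z_2-z\le(2\ell^{-2}+nX\ell^{-1})\,w_\delta(z)<w_\delta(z).$$

If $|z|>Z$, the Lipschitz condition gives $w_\delta(z)\ge\delta/K$. On the other hand, (12) and $|z|\le nX\ell$ give $z_2-z\le3nX\delta/\ell<\delta/K$. Both cases are contradictory.

*The loss bound.* Define $\tilde G$ like $G$, with $H$ and $H^*$ replaced by their maxima with $\ln(1/\delta)$. For $1\le j<m$,

$$\ln N_j\le\tilde G(v_{j+1},\delta)+O(\ln\ell).$$

By Lemma 1, $\int_0^{1/4}\tilde G(v,\delta)\,dv\le J(\delta)+O(1)$. Lemma 3 and (11) now show that, for all $t\le T$ and $\|\theta\|_\infty\le\ell$,

$$L_t\le L_t^\theta+2J(\delta)+O(\ln\ell).$$

*Large $\theta$.* Run a second strategy, the AA with $\eta=2$ and equal initial weights on a grid of mesh $T^{-1/\beta}$ in the cube $\|\theta\|_\infty\le\sqrt{T/a}$. It has $L_t\le L_t^\theta+O(\ell)$ on this cube. The term $O(\ell)$ is at most $a\|\theta\|^2$ when $\|\theta\|_\infty>\ell$. Outside the cube, $L_t\le T\le a\|\theta\|^2$. Merging the two strategies by the AA with $\eta=2$ costs $\frac12\ln2$.

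*Unknown $T$.* Merge the strategies for all large horizons $2^i$ by the AA with $\eta=2$ and initial weights proportional to $i^{-2}$. For $2^{i-1}<T\le2^i$ this costs $O(\ln i)=O(\ln\ln T)$. The $i$th strategy uses $\delta\ge1/(\sqrt T\ln^2T)$, and $J$ is nonincreasing. This proves (3).

### 6.2 The Lower Bound

The next two lemmas hold for every distribution function $\sigma$, every $Z\ge1$, and every $\rho\in(0,1]$. Put $B=(Z+1)/X$. Draw $u$ uniformly from $[1,1+\rho]\times[0,\rho]^{n-1}$ and set

$$\theta=Bu_1(1,u_2,\dots,u_n)'.$$

Then $a\|\theta\|^2=O(1)$. Given $u$ and the past, $y_t$ is Bernoulli with mean $\xi_t^\theta$. Each input will be a function of the previous outcomes only. Let $I(t)$ be the mutual information between $u$ and $(y_1,\dots,y_t)$.

**Lemma 4.** (a) *Suppose that at step $t$ we have $V(\xi_t^\theta)\ge v\ge0$ for every history and every possible $u$. Then every strategy satisfies*

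$$\mathbb E\bigl[(\gamma_t-y_t)^2-(\xi_t^\theta-y_t)^2\bigr]\ge2v\bigl(I(t)-I(t-1)\bigr).$$

(b) *Suppose that a set determined by $y_1,\dots,y_t$ always has prior probability at most $\pi$ and contains $u$ with probability at least $1-\varepsilon\ge0$. Then $I(t)\ge(1-\varepsilon)\ln(1/\pi)-\ln2$.*

*Proof.* (a) Condition on the previous outcomes and write $\xi=\xi_t^\theta$. The expected difference of losses is $\mathbb E(\gamma_t-\xi)^2\ge\operatorname{Var}\xi$, which settles the case $v=0$.

Let $v>0$ and let $S$ be the binary entropy function. The conditional information between $u$ and $y_t$ is $S(\mathbb E\xi)-\mathbb ES(\xi)$. Since $S''=-1/V$, the function $S(p)+p^2/(2v)$ is convex on the interval $\{V\ge v\}$. The information is therefore at most $\operatorname{Var}\xi/(2v)$. Average over the history and use the chain rule.

(b) We may assume $\pi<1$. The event that the set contains $u$ has probability at least $1-\varepsilon$ under the joint law, and at most $\pi$ under the product of the marginals. Apply the data processing inequality to its indicator. ∎

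**Lemma 5.** *Let $|z|\le Z$ and $\sigma(z+h)-\sigma(z)\ge\delta>0$. Let $k,M$ be positive integers with $2^{-k}\le h$. In $nkM$ steps Reality can compute from the outcomes an estimate $\hat u$ such that, except with probability at most $nke^{-M\delta^2/2}$,*

$$|z|\,|\hat u_1-u_1|\le(Z+2)h,\qquad|\hat u_i-u_i|\le(Z+4)h\quad(i\ge2).$$

*All inputs used satisfy $\|x\|_\infty\le X$, and $|\theta'x-z|\le(Z+2)\rho$ for every possible $u$.*

*Proof.* A *test* presents one input $x$ for $M$ steps. It concludes that $\theta'x\ge z$ if the mean outcome is at least $\sigma(z)+\delta/2$, and that $\theta'x\le z+h$ otherwise. By monotonicity of $\sigma$ and Hoeffding's inequality, the conclusion is false with probability at most $e^{-M\delta^2/2}$. We use $nk$ tests and bound the errors on the event that all conclusions are true.

Each coordinate is found by bisection. Suppose that a test at the midpoint $c$ of the current interval shows either $u_i\ge c-\tau$ or $u_i\le c+\tau$. Keep the upper or the lower half accordingly. Then $u_i$ stays within $\tau$ of the current interval, and after $k$ tests the midpoint has error at most $\tau+h$.

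For $u_1$ use $x=ze_1/(Bc)$. Then $\theta'x-z=z(u_1-c)/c$, so we can take $\tau=2h/|z|$. This gives the first estimate, which is trivial if $z=0$.

For $u_i$ with $i\ge2$ use $x=B^{-1}\bigl((z/\hat u_1-c)e_1+e_i\bigr)$. Then

$$\theta'x-z=u_1(u_i-c)+z(u_1-\hat u_1)/\hat u_1.$$

The last term has modulus at most $(Z+2)h$, so we can take $\tau=(Z+3)h$.

The claims about the inputs follow from these formulas, whatever the results of the tests. ∎

To prove (4), put

$$\delta=\ell^2/\sqrt T,\qquad\rho=\ell^{-2/\beta},\qquad M=\lceil\ell/\delta^2\rceil,$$

and choose $k=O(\ell)$ with $2^{-k}\le(\delta/K)^{1/\beta}$. By Hölder continuity, $2^{-k}\le w_\delta(z)$ for all $z$.

Reality plays stages $j=1,\dots,m-2$. For stage $j$ she picks points $z$ and $z^*$ that attain the suprema $H(v_j,\delta)$ and $H^*(v_j,\delta)$ to within 1. She applies Lemma 5 at each of them, with $h$ equal to the value of $w_\delta$ there. This value is finite because $v_j>\delta$. The stages take $O(mkM)=O(T/\ell)$ steps in total, and the remaining inputs are 0.

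Let $I_j$ be the information at the end of stage $j$, with $I_0=0$. Take $\hat u_1$ from the search at $z^*$ and the other coordinates from the search at $z$. Except with probability $O(\ell e^{-\ell/2})$, these estimates confine $u$ to a box of prior probability $O(\rho^{-n}e^{-G(v_j,\delta)})$. Since $G=O(\ell)$, Lemma 4(b) gives

$$I_j\ge G(v_j,\delta)-O(\ln\ell),$$

uniformly in $j$.

Throughout stage $j$, every possible prediction satisfies

$$V(\xi_t^\theta)\ge v_j-K\bigl((Z+2)\rho\bigr)^\beta=v_j-O(\ell^{-2})\ge v_{j+1}.$$

Apply Lemma 4(a) with $v=v_{j+1}$ in stage $j$, and with $v=0$ after the last stage. Summation by parts and (11) yield

$$\mathbb E\bigl(L_T-L_T^\theta\bigr)\ge\sum_{j=1}^{m-2}2v_{j+1}(I_j-I_{j-1})=\frac1{2m}\sum_{j=1}^{m-2}I_j\ge2J(\delta)-O(\ln\ell).$$

Some realization of $\theta$ and the data attains at least this expectation. This proves (4) and completes the proof of Theorem 1. ∎

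### 6.3 Proof of Proposition 1

Choose $Z\ge1$ so that $[-Z,Z]$ contains the given interval. Fix $\rho\in(0,1]$ and $v>0$ such that $V(\sigma)\ge v$ within distance $(Z+2)\rho$ of the interval.

Let $r$ be a positive integer. Since $\sigma$ is not Hölder with exponent $1/r$ on the interval, there are arbitrarily small $h>0$ and points $z$ in it with $\sigma(z+h)-\sigma(z)\ge\delta:=h^{1/r}$. Apply Lemma 5 once, with $k=\lceil\log_2(1/h)\rceil$, $M=\lceil\delta^{-3}\rceil$, and $T=nkM$.

As $h\to0$, the failure probability tends to 0 and $\ln T\sim(3/r)\ln(1/h)$. The estimates of $u_2,\dots,u_n$ confine $u$ to a set of prior probability $O(h^{n-1})$. Lemma 4 therefore gives

$$R_T\ge(2v-o(1))(n-1)\ln(1/h).$$

Hence $\limsup R_T/\ln T\ge2v(n-1)r/3$, and $r$ is arbitrary. ∎
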